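# The Price of Averaging over the Trajectory: When Adam and Adagrad Cannot Be Beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for Adam, Adagrad and SGD on smooth non-convex objectives bound the squared gradient norm averaged over the trajectory. We study the best rate that any algorithm can achieve for this criterion when the dimension $d$ is fixed and the number of iterations $N$ grows. Our main result is a general reduction. If finding an $\varepsilon$-critical point in dimension $d-1$ takes $Q$ *noiseless* queries, then the trajectory average in dimension $d$ is at least $\min(\varepsilon^2,Q/N)$, up to logarithms. Hence the rate $N^{-1/2}$ is optimal up to logarithms from dimension 9 with almost surely bounded gradients, and from dimension 7 with bounded noise. Averaging over the trajectory is also polynomially harder than returning one good point. In dimensions 2 and 3, an output can converge at rate $\tilde O(1/N)$, while no trajectory average beats $\tilde\Omega(N^{-2/3})$. The trajectory average attains the rate $\tilde O(1/N)$ if and only if $d=1$.

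## 1 Introduction

Adagrad (Duchi et al., 2011) and Adam (Kingma & Ba, 2015) are standard methods for stochastic non-convex optimization. Their guarantees, like that of SGD (Ghadimi & Lan, 2013), concern an iterate drawn at random from the trajectory. Défossez et al. (2022) proved for both methods that its expected squared gradient norm is $O(d\ln(N)/\sqrt N)$.

This rate is usually called optimal because of the lower bound of Arjevani et al. (2023). That bound needs a dimension growing polynomially with $N$, so it does not cover a fixed problem size and a growing horizon. It also concerns a different task, which is to return one good point. The upper bounds prove more: the gradient is small on average over *all* visited points.

In this paper, we study the trajectory average itself. We show that, up to logarithms and one extra dimension, a stochastic algorithm must accumulate one unit of squared gradient norm for each query that the best noiseless algorithm needs. The reduction treats the noiseless lower bound as a black box and uses bounded noise.

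The proof hides an arbitrary smooth function in the floor of a randomly winding valley. The valley has one random sign per location and per scale, and the hidden function is encoded in its quadratic variation. These signs have two effects. Visiting a new location is costly, because the algorithm does not know where the floor is. A brief visit also reveals almost nothing about the hidden function, so it can be simulated without querying that function.

**Outline.** Section 2 gives the setting and Section 3 reviews earlier work. Section 4 states the results and Section 5 proves the reduction. The supplementary material contains a noiseless lower bound for Lipschitz functions (Section A) and the algorithms (Section B).

## 2 Setup

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $t_+=\max(t,0)$. The positive constants $c,C$ depend at most on $d$ and may change between lines. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of logarithms. A point $x$ is $\varepsilon$-critical for $F$ if $\|\nabla F(x)\|\le\varepsilon$.

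### 2.2 Assumptions

We call $F:\mathbb R^d\to\mathbb R$ *admissible* if $\nabla F$ is 1-Lipschitz and $F(0)-\inf F\le1$. A query at $x$ returns a fresh random vector $g$, whose law depends only on $x$ and whose mean is $\nabla F(x)$. We consider two almost sure conditions:

$$\text{bounded noise: }\ \|g-\nabla F(x)\|_\infty\le2,\qquad\quad \text{bounded gradients: }\ \|g\|_\infty\le1 .$$

The second implies the first. Up to normalization, it is the assumption of Défossez et al. (2022), whose proofs use the samples only through their mean and this bound.

### 2.3 Criteria

An algorithm queries points $x_0,\dots,x_{N-1}$, each chosen from the previous answers and its own randomness, and returns a point $\hat x$. We define

$$\mathsf{Avg}_d(N)=\inf\sup\ \frac1N\sum_{n<N}\mathbb E\|\nabla F(x_n)\|^2,\qquad \mathsf{Out}_d(N)=\inf\sup\ \mathbb E\|\nabla F(\hat x)\|^2 .$$

The infimum is over algorithms. The supremum is over admissible $F$ and oracles with bounded noise. With bounded gradients we write $\mathsf{Avg}^{\rm b}_d(N)$. These quantities are non-decreasing in $d$, since an instance can ignore coordinates. The standard analysis of SGD gives

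$$\max\big(\mathsf{Out}_d(N),\mathsf{Avg}^{\rm b}_d(N)\big)\le\mathsf{Avg}_d(N)\le C/\sqrt N. \tag{1}$$

We compare them with a noiseless problem. Let $\mathcal H$ be a family of admissible functions. An *increment query* to $H\in\mathcal H$ returns $H(y)-H(y')$ exactly, for chosen points with $\|y-y'\|_\infty\le1$. Let $Q(\mathcal H,\varepsilon)$ be the least worst-case expected number of increment queries with which a randomized algorithm finds an $\varepsilon$-critical point with probability at least $3/4$. Two value queries give one increment, so lower bounds for exact values and gradients apply to $Q$.

## 3 Related work

Ward et al. (2019) proved the rate $\ln(N)/\sqrt N$ for scalar Adagrad. Zou et al. (2019) treated Adam, and Défossez et al. (2022) gave a unified proof for the coordinate-wise methods with momentum. Faw et al. (2022) and Wang et al. (2023) relaxed the bound on the gradients.

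In high dimension, finding an $\varepsilon$-critical point takes $\Omega(\varepsilon^{-2})$ exact queries (Carmon et al., 2020) and $\Omega(\varepsilon^{-4})$ stochastic ones (Arjevani et al., 2023). Drori & Shamir (2020) proved lower bounds specific to SGD.

In fixed dimension, the noiseless problem goes back to Vavasis (1993) and Bubeck & Mikulincer (2020). Chewi et al. (2023) treated the line and Hollender & Zampetakis (2023) the plane. We use a periodic example in the spirit of the former and adapt the trapping method of the latter. The preprint arXiv:2612.39689 proves that gradient descent is optimal for $d\ge7$. Ou & Paudice (2027) prove the following.

> **Fact** (Ou & Paudice, 2027). Consider the worst-case expected number of exact value-and-gradient queries that a randomized algorithm needs to find an $\varepsilon$-critical point of an admissible function on $\mathbb R^m$. It is $\tilde\Omega(\varepsilon^{-2})$ for $m\ge6$. For $m=3$, its exponent in $1/\varepsilon$ is $(\sqrt{13}-1)/2$.

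Noiseless lower bounds do not transfer automatically, because many weak noisy queries can be more useful than a few exact ones of the same total cost (Ben-David & Blais, 2020). Lemma 5.4 removes this obstacle. The distinction between our two criteria parallels that between cumulative and simple regret in bandits (Bubeck et al., 2009).

## 4 Main results

### 4.1 Bounds

**Theorem 1 (Reduction to the noiseless problem).** *Let $d\ge2$ and let $\mathcal H$ be a family of admissible functions on $\mathbb R^{d-1}$. For all $N\ge1$ and $0<\varepsilon\le1/2$,*

$$\mathsf{Avg}_d(N)\ \ge\ \frac{c}{\ln^8(1/\varepsilon)}\,\min\Big(\varepsilon^2,\ \frac{Q(\mathcal H,\varepsilon)}{N}\Big).$$

*If the functions in $\mathcal H$ are 1-Lipschitz, the same bound holds for $\mathsf{Avg}^{\rm b}_d(N)$.*

**Theorem 2 (Lower bounds in fixed dimension).**

1. *For $d\ge2$, $\mathsf{Avg}^{\rm b}_d(N)=\tilde\Omega(N^{-2/3})$.*
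2. *For $d\ge4$, $\mathsf{Avg}_d(N)\ge N^{-(\sqrt{13}-3)-o(1)}$.*
3. *For $d\ge7$, $\mathsf{Avg}_d(N)=\tilde\Theta(N^{-1/2})$.*
4. *For $d\ge9$, $\mathsf{Avg}^{\rm b}_d(N)=\tilde\Theta(N^{-1/2})$.*

Only items 2 and 3 use the Fact above.

**Theorem 3 (Convergence of a single output).** *For every $d$, $\mathsf{Out}_d(N)=\tilde O\big(N^{-2/\max(2,d-1)}\big)$.*

**Theorem 4 (Trajectory average on the line).** *For $N\ge2$, $\mathsf{Avg}^{\rm b}_1(N)\le C\ln^2(N)/N$.*

### 4.2 Analysis of the bounds

**Optimality of Adam and Adagrad.** By item 4 of Theorem 2, the exponent of $N$ in the bounds of Défossez et al. (2022) is optimal as soon as the model has nine parameters. This holds against every momentum scheme, preconditioner, schedule or global search. With momentum $\beta_1$, those authors draw iterate $j$ with probability proportional to $1-\beta_1^{N-j}$. For $N\ge2/(1-\beta_1)$, each iterate in the first half has probability at least $1/(2N)$, so our lower bounds apply to that sampling too.

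**The two criteria differ.** For $d\in\{2,3\}$, an output converges at rate $\tilde O(1/N)$, the rate of estimating a mean, while the trajectory average is $\tilde\Omega(N^{-2/3})$. For $d=4$, the output achieves $\tilde O(N^{-2/3})$ and the average is $\Omega(N^{-0.606})$. In these dimensions, no proof that bounds a uniformly random query point can give the best rate for the output.

**What is not settled.** We do not determine the exponent of $\mathsf{Avg}_d$ for $2\le d\le6$, or that of $\mathsf{Avg}^{\rm b}_d$ for $2\le d\le8$. The dimensions 7 and 9 may not be the smallest possible, and the logarithms are not optimized.

## 5 Proof of the reduction

Write $m=d-1$ and $x=(y,z)\in\mathbb R^m\times\mathbb R$. Fix $H\in\mathcal H$ and an integer $J\ge1$.

A *cell* is a pair $\nu=(l,a)$ with $1\le l\le J$ and $a\in\mathbb Z^m$. It has size $r_\nu=2^{-l}$, domain $U_\nu=r_\nu(a+(-1,1)^m)$ and *core* $r_\nu(a+[-\frac12,\frac12]^m)$.

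Cells with the same $l$ and the same $a \bmod 2$ form a *layer*, and their domains are disjoint. We number the $K=2^mJ$ layers so that their sizes $r_1\ge\dots\ge r_K$ are non-increasing. Then $\sum_{i\ge k}r_i\le Cr_k$ and $\sum_{i\le k}1/r_i\le C/r_k$.

### 5.1 Technical lemmas

We first write the fine structure of $H$ as a sum of squares.

**Lemma 5.1 (sum of squares).** *There are $C^2$ functions $H_0$, $H_J$ and $(h_\nu)$ with the following properties.*

1. *$H_0-\frac12\sum_\nu h_\nu^2-H_J$ is constant.*
2. *For $l\in\{0,J\}$, $|H_l-H|\le C4^{-l}$, $\|\nabla H_l-\nabla H\|\le C2^{-l}$ and $\|\nabla^2H_l\|\le C$.*
3. *$h_\nu$ has compact support in $U_\nu$, $\|\nabla^ih_\nu\|\le Cr_\nu^{1-i}$ for $i=0,1,2$, and $h_\nu\ge cr_\nu$ on the core.*
4. *Any one $h_\nu$, or $\nabla H_0$ on any unit cube, is determined by $C$ increment queries.*

*Proof.* Take a smooth $\phi\ge0$ with compact support in $(-1,1)^m$, positive on $[-\frac12,\frac12]^m$, such that $\sum_a\phi(y-a)^2=1$. For $0\le l\le J$, let $\phi_{l,a}(y)=\phi(2^ly-a)$. Let $A_{l,a}$ be the affine function that agrees with $H$ at $2^{-l}a$ and at the points $2^{-l}(a+e_i)$. Set $H_l=\sum_a\phi_{l,a}^2A_{l,a}$.

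Fix $y$ and let $T$ be the affine function tangent to $H$ at $y$. If $\phi_{l,a}$ is not zero near $y$, smoothness gives $|A_{l,a}-T|(y)\le C4^{-l}$ and $\|\nabla(A_{l,a}-T)\|\le C2^{-l}$. Differentiating $H_l-T=\sum_a\phi_{l,a}^2(A_{l,a}-T)$ at $y$ proves the bounds of item 2 for every $l$.

Let $D_l=H_{l-1}-H_l+C_14^{-l}$, with $C_1$ large enough that $D_l\ge4^{-l}$. Then $\|\nabla^iD_l\|\le C2^{-l(2-i)}$ for $i\le2$. The functions $h_{l,a}=\phi_{l,a}\sqrt{2D_l}$ satisfy item 3, and item 1 follows by telescoping.

Each object in item 4 depends on at most $C$ values of $H$ at points within distance $C$ of each other. It is unchanged when a constant is added to $H$, so increments determine it. ∎

Give each cell a sign $b_\nu\in\{\pm1\}$, and define

$$u_k=\sum_{\nu\text{ in layer }k}b_\nu h_\nu,\qquad \zeta_k=u_1+\dots+u_k,\qquad\zeta_0=0 .$$

Choose a constant $B\ge1$ with $\sum_{i\ge k}|u_i|\le Br_k$ for all $k$. Let $\chi$ be a smooth odd function with $0\le\chi'\le1$, equal to the identity on $[-3B,3B]$ and constant on $[4B,\infty)$. Set $\chi_k(t)=r_k\chi(t/r_k)$ and $\psi(z)=\int_0^z\chi$. Our objective is

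$$F(y,z)=H_0(y)+\psi(z)-\sum_{k=1}^Ku_k(y)\,\chi_k\big(z-\zeta_{k-1}(y)\big). \tag{2}$$

For $\nu$ in layer $k$, let $V_\nu=-\nabla\big[h_\nu\,\chi_k(z-\zeta_{k-1})\big]$, which depends only on signs from earlier layers. Then

$$\nabla F=\nabla(H_0+\psi)+\sum_\nu b_\nu V_\nu .$$

The next lemma shows that $F$ is a valley along $z=\zeta_K(y)$, with floor $H_J$ up to a constant, whatever the signs.

**Lemma 5.2 (the valley).** *Let $t=z-\zeta_K(y)$. For every choice of signs:*

1. *$\|V_\nu\|\le CKr_\nu$, $\|\nabla F\|\le\|\nabla H\|+CK$, $\|\nabla^2F\|\le CK^3$ and $F(0)-\inf F\le C$.*
2. *$|\partial_zF|\ge\frac12\min(|t|,1)$.*
3. *If $\|\nabla F(y,z)\|\le2^{-J}/K$, then $\|\nabla H(y)\|\le C_22^{-J}$, for a constant $C_2\ge1$.*

*Proof.* We have $\|\nabla\zeta_k\|\le CK$, $\|\nabla^2\zeta_k\|\le C/r_k$ and $|\chi_k^{(i)}|\le Cr_k^{1-i}$. So the $k$-th term of the sum in (2) has absolute value at most $Cr_k^2$, gradient at most $CKr_k$ and Hessian at most $CK^2$. Since $\psi\ge0=\psi(0)$, item 1 follows.

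If $|z|>3B$, then $|\partial_zF|\ge3B-Br_1\ge1$. Otherwise,

$$\partial_zF=t+\sum_ku_k\big(1-\chi_k'(z-\zeta_{k-1})\big).$$

Since $|z-\zeta_{k-1}|\le|t|+Br_k$, term $k$ vanishes unless $|t|>2Br_k$. If $k$ is the first such index, the sum is at most $Br_k<|t|/2$ in absolute value. This proves item 2.

Under the hypothesis of item 3, item 2 gives $|t|\le2r_K/K\le r_K$. Near such a point, $\psi(z)=z^2/2$ and every $\chi_k$ in (2) acts as the identity. Expanding the square one layer at a time gives

$$\tfrac12t^2=\tfrac12z^2-\sum_ku_k(z-\zeta_{k-1})+\tfrac12\sum_ku_k^2 .$$

Domains in a layer are disjoint, so $\sum_ku_k^2=\sum_\nu h_\nu^2$. By Lemma 5.1, $F$ locally equals $H_J+\frac12t^2$ plus a constant. Therefore $\nabla H_J=\nabla_yF+t\nabla\zeta_K$ has norm at most $C2^{-J}$, and so does $\nabla H$. ∎

Take $S=C_3K^2\ge1$ large enough that $K\|V_\nu\|_\infty\le Sr_\nu$ for all cells. Our oracle returns

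$$g=\nabla(H_0+\psi)(x)+S\xi, \tag{3}$$

where $\xi\in\{\pm1\}^d$ has independent coordinates and mean $S^{-1}\sum_\nu b_\nu V_\nu(x)\in[-\frac12,\frac12]^d$. It is unbiased, and its noise is at most $2S$ per coordinate.

From now on the signs are independent and uniform. Fix an algorithm that uses this oracle. Let $n_\nu$ be the number of its queries with $y_n\in U_\nu$, and let

$$\mathcal R=\sum_{n<N}\mathbb E\|\nabla F(x_n)\|^2,$$

where the expectation includes the signs. The following argument is a sequential version of Assouad's method.

**Lemma 5.3 (visits to new cells are costly).** $\ \mathbb E\sum_\nu\min(1,r_\nu^2n_\nu)\le CK\mathcal R$.

*Proof.* Fix $\nu$. Condition on the other signs and on the randomness of the algorithm. Let $F^\pm$ be the objective for $b_\nu=\pm1$, and set

$$\omega(x)=\big(\|\nabla F^+(x)\|^2+\|\nabla F^-(x)\|^2\big)\mathbf 1_{y\in U_\nu}.$$

The two values of $t$ differ by $2h_\nu(y)$. Item 2 of Lemma 5.2 therefore gives $\omega\ge cr_\nu^2$ when $y$ is in the core of $\nu$.

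Let $\pi_n$ be the probability that $b_\nu=1$ given the answers preceding query $x_n$. This is a martingale with $\pi_0=1/2$. Under either sign, each value of $\xi$ has probability at least $4^{-d}$. The two probabilities differ by at most $C\|\nabla F^+(x_n)-\nabla F^-(x_n)\|$, which is zero if $y_n\notin U_\nu$. Bayes' rule gives $(\pi_{n+1}-\pi_n)^2\le C\omega(x_n)$.

Let $T$ be the first $n<N$ with $|\pi_n-\frac12|>\frac14$, or $T=N$ if there is none. Put $X=\mathbb E\sum_{n<T}\omega(x_n)$. By orthogonality of martingale increments,

$$\mathbb P[T<N]\le16\,\mathbb E(\pi_T-\tfrac12)^2\le CX .$$

If $n_\nu^\circ$ counts the queries in the core, then $\mathbb E\min(1,r_\nu^2n^\circ_\nu)\le CX+\mathbb P[T<N]\le CX$. Before time $T$, both signs have posterior probability at least $1/4$, so

$$X\le4\,\mathbb E\sum_{n<N}\|\nabla F(x_n)\|^2\mathbf 1_{y_n\in U_\nu}.$$

Remove the conditioning and sum over $\nu$. Each point lies in at most $K$ domains, so the claim holds with $n_\nu^\circ$ in place of $n_\nu$. Finally, each domain is covered by the $3^m$ neighbouring cores of the same size, and $\min(1,\cdot)$ is subadditive. ∎

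It remains to simulate a visit to a cell of size $r$ while querying $H$ with probability only $O(r^2)$. Simulating a coin of unknown bias $r$ would normally require a query with probability of order $r$. The random sign gives the square.

A *box* of size $r\le1/2$ holds a uniform sign $b$ and accepts two kinds of requests. A *sample request* carries a number $a$ with $|a|\le r$, and returns $\xi\in\{\pm1\}$ with mean $ba$. A *sign request* returns $b$. Requests may depend on previous answers and on independent randomness.

**Lemma 5.4 (lazy simulation).** *There is a lazy box whose answers have exactly the same joint law, and which behaves as follows. It starts closed. While closed, it answers with fair coins and reads none of the numbers $a$. It opens permanently at the first sign request, or with probability $r^2$ just before each sample request.*

*Proof.* Fix the independent randomness of the requester. Before any sign request, the true box gives answers $\xi_1,\dots,\xi_n$ with probability $2^{-n}\Lambda_n$, where

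$$\Lambda_n=\tfrac12\prod_{i\le n}(1+a_i\xi_i)+\tfrac12\prod_{i\le n}(1-a_i\xi_i)\ \ge\ \prod_{i\le n}(1-a_i^2)^{1/2}\ \ge\ q_n:=(1-r^2)^n .$$

The first inequality compares arithmetic and geometric means.

Once open, the lazy box reads all the $a_i$. It answers the $n$-th sample request with $\xi_n$ with probability

$$\frac{\Lambda_n-q_n}{2(\Lambda_{n-1}-q_n)} .$$

This is a distribution, because $\Lambda_{n-1}>q_n$ and the two possible values of $\Lambda_n$ average to $\Lambda_{n-1}$.

By induction, a given answer sequence occurs with the box closed with probability $2^{-n}q_n$, and with the box open with probability $2^{-n}(\Lambda_n-q_n)$. Indeed, the open mass just before answer $n$ is

$$2^{1-n}(\Lambda_{n-1}-q_{n-1}+r^2q_{n-1})=2^{1-n}(\Lambda_{n-1}-q_n).$$

The total is $2^{-n}\Lambda_n$, as required.

At the first sign request, the lazy box draws $b$ with probability proportional to $\prod_i(1+ba_i\xi_i)$, which is its true conditional law. It then acts as a true box. ∎

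### 5.2 Proof of Theorem 1

Let $J$ be the smallest integer with $C_22^{-J}\le\varepsilon$, so that $K\le C\ln(1/\varepsilon)$. By Lemma 5.2, dividing $F$ and $g$ by $CK^3$ gives an admissible objective with bounded noise. It has bounded gradients if $H$ is 1-Lipschitz.

Take an algorithm whose worst-case trajectory average is $\alpha$, and run it on the rescaled instance. Then

$$\mathcal R\le CK^6N\alpha\quad\text{for every }H\in\mathcal H. \tag{4}$$

We simulate this run using increment queries to $H$.

**Simulation.** Give each cell a box of size $r_\nu$ holding $b_\nu$. To generate coordinate $i$ of $\xi$ in (3), pick a layer uniformly at random. If $y$ is in the domain of a cell $\nu$ of that layer, send its box a sample request with $a=KV_{\nu,i}(x)/S$. Otherwise, toss a fair coin. This produces exactly the law (3).

The *predecessors* of $\nu$ are the cells of earlier layers whose domains meet $U_\nu$. The function $V_\nu$ is determined by $h_\nu$ and by the functions and signs of the predecessors. Now make every box lazy. When a box opens, we compute $h_\nu$ by increment queries and send sign requests to its predecessors. Its numbers $a$ are computed only from then on.

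The law of $(x_n)$ is unchanged. To see this, replace the true boxes layer by layer, from $K$ down to 1. When layer $k$ is replaced, the earlier layers still hold fixed signs. We condition on those signs, and requests for them affect nothing else. The later layers are already lazy, so they access layer $k$ only through sign requests. Lemma 5.4 then applies to the boxes of layer $k$ one at a time, in order of first use.

**Number of queries.** Call an opening *spontaneous* if no sign request caused it. Each visit to $U_\nu$ makes at most $d$ sample requests to its box. Separating the first $r_\nu^{-2}$ visits from the others, the box opens spontaneously with probability at most

$$d\,r_\nu^2\,\mathbb E\min(n_\nu,r_\nu^{-2})+\mathbb P[n_\nu>r_\nu^{-2}]\le(d+1)\,\mathbb E\min(1,r_\nu^2n_\nu).$$

An opening of $\nu$ propagates along chains of predecessors. A cell of layer $k$ reached in this way lies within distance $C\sum_{i\ge k}r_i\le Cr_k$ of $U_\nu$. There are at most $C$ such cells per layer, so a spontaneous opening costs at most $CK$ increment queries.

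We also need $\nabla H_0(y_n)$. This costs $C$ queries for each visited cell of size $1/2$, and each such cell has $\min(1,r_\nu^2n_\nu)\ge1/4$.

By Lemma 5.3 and (4), the expected total is at most $CK^2\mathcal R\le CK^8N\alpha$.

**Output.** Return $y_\tau$, with $\tau$ uniform in $\{0,\dots,N-1\}$. By Lemma 5.2 and Markov's inequality, it fails to be $\varepsilon$-critical for $H$ with probability at most

$$4^JK^2\mathcal R/N\le CK^8\alpha/\varepsilon^2 .$$

Either this bound exceeds $1/4$, or $Q(\mathcal H,\varepsilon)\le CK^8N\alpha$. Both cases give the theorem. ∎

### 5.3 Proof of Theorem 2

If $Q(\mathcal H,\varepsilon)=\tilde\Omega(\varepsilon^{-\gamma})$, where $\mathcal H$ may depend on $\varepsilon$, then Theorem 1 with $\varepsilon=N^{-1/(2+\gamma)}$ gives the lower bound $\tilde\Omega(N^{-2/(2+\gamma)})$.

*Item 1.* For small $\varepsilon$, let $P=1/(8\varepsilon)$ and draw $\theta$ uniformly in $[0,P]$. Define $H$ on $\mathbb R$ by

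$$H'(y)=-2\varepsilon+\sum_{j\in\mathbb Z}\big(\tfrac12-|y-\theta-jP|\big)_+ .$$

Each bump has area $1/4=2\varepsilon P$. So $H$ is periodic, admissible and 1-Lipschitz, and all its $\varepsilon$-critical points lie in the bumps. The answer to a query is known in advance unless its interval meets a bump. An algorithm making $q$ queries therefore succeeds with probability at most $2(q+1)/P$.

An algorithm with expected cost $q$ and success probability $3/4$ still succeeds with probability $5/8$ when stopped after $8q$ queries. Hence $Q\ge c/\varepsilon$, and we take $\gamma=1$.

*Items 2 and 3.* Let $\mathcal H$ contain all admissible functions on $\mathbb R^3$, respectively $\mathbb R^6$. Repeat an increment algorithm until a gradient query confirms its output. This always returns an $\varepsilon$-critical point, after $O(Q+1)$ value-and-gradient queries in expectation. The Fact gives $\gamma=(\sqrt{13}-1)/2-o(1)$, respectively $\gamma=2$.

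*Item 4.* Proposition A.1 gives a 1-Lipschitz family on $\mathbb R^8$ with $\gamma=2$.

The matching upper bounds in items 3 and 4 are (1). ∎

## 6 Conclusion

Every noiseless lower bound for finding critical points yields a stochastic lower bound for the trajectory average, with bounded noise and one more dimension. The guarantees of Adam and Adagrad are therefore optimal in $N$, up to logarithms, already for nine parameters. In dimensions two to four, the trajectory average is polynomially harder than the search for one point. Its exact rate in the plane remains open.

# Supplementary material

## A A hard family of Lipschitz functions

**Proposition A.1.** *For every small $\varepsilon$, there is a family $\mathcal H$ of admissible 1-Lipschitz functions on $\mathbb R^8$ with $Q(\mathcal H,\varepsilon)\ge\varepsilon^{-2}/\ln^C(1/\varepsilon)$.*

The exponent is not new: the two recent preprints cited in Section 3 obtain it in lower dimension. We give a proof because we also need a uniform bound on the gradient. Notation in this section is local.

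### A.1 Construction

Write $x=(s,y)\in\mathbb R\times\mathbb R^7$ and call $s$ the time. We choose absolute constants in this order: $\eta$ small, $C_*$ large, $c_*$ small, $k_*$ large. Given a large $n$, set $k_J=n$ and $k_{j-1}=k_j^{4/5}$, with $J\le C\ln\ln n$ chosen so that $k_*\le k_0<k_*^{5/4}$. Also set $k_{J+1}=n^{5/4}$ and

$$r_j=k_j^{4/5},\qquad w_j=C_*\sqrt{k_j},\qquad M_0=0,\qquad M_j=4\lfloor c_*k_j^{1/5}\rfloor\quad(j\ge1).$$

**Courses.** A *course* of level $j$ is a random path in $\mathbb R^7$ starting at 0. Draw $A_1,\dots,A_{M_j+1}$ independently and uniformly in $[-r_j,r_j]^7$. For $i=1,\dots,M_j$, the path does the following:

1. It moves linearly to $A_i$, in time $3r_j/\eta$.
2. It pauses for time $2w_{j-1}$.
3. It follows an independent course of level $j-1$, translated by $A_i$ and ending at a point $Z_i$.

A last move, also of duration $3r_j/\eta$, leads to the *exit* $A_{M_j+1}$. All durations are deterministic. By induction, a course lasts at most $k_j$. In the $\ell_\infty$ norm, it stays within $2r_j$ of its start and has speed at most $\eta$.

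Let $Y(t)=0$ for $t\le2w_J$. Let $Y$ then follow a course of level $J$, reach its exit $Z$ at a time $t_*\le2n$, and stay there.

**Rooms.** A *room* $\nu$ has an entrance time $t_\nu$, a closing time $e_\nu$, a centre $a_\nu=Y(t_\nu)$, a radius $R_\nu$ and an offset $\kappa_\nu$. With $\tau=s-t_\nu$, its *facets* are the affine functions

$$\pm(y_i-a_{\nu,i})-\tau,\qquad \pm(y_i-a_{\nu,i})-R_\nu,\qquad s-e_\nu .$$

Let $P_\nu$ be the sum of their squared positive parts, and define

$$\Phi_\nu=-s+2\tau+\kappa_\nu+P_\nu .$$

We have $\tau\ge-\sqrt{P_\nu}$ and $\|\nabla\Phi_\nu\|\le1+C\sqrt{P_\nu}$. There are two kinds of rooms.

- Each $t\le t_*$ has a *point room*, with $t_\nu=e_\nu=t$ and $R_\nu=\kappa_\nu=0$. It satisfies $P_\nu\ge\tau^2$.
- Each course of level $j$ has a *hall*. Its entrance is $2w_j$ before the course starts, and it closes $w_j$ after the course ends. It has $R_\nu=4r_j$ and $\kappa_\nu=4$.

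Let $G$ be the minimum of all the $\Phi_\nu$ and of

$$\Phi_\infty=4+\sqrt{1+s^2}+\eta\sqrt{1+\|y\|^2}.$$

These functions are the *pieces* of $G$, and a piece is *active* where it equals $G$. The piece $\Phi_\infty$, the top hall and the point rooms with $t<2w_J$ are deterministic. Every other room has a *parent*, the hall of the smallest course whose time interval contains $[t_\nu,e_\nu]$.

A point $x$ *touches* a room $\nu$ whose parent has level $j$ if

$$t_\nu-w_j\le s\le e_\nu+w_j\quad\text{and}\quad\|y-a_\nu\|_\infty\le R_\nu+w_j .$$

A point that touches a room also touches all its ancestors below the top hall.

Choose an absolute $\lambda\ge1$ such that every piece has a $\lambda/2$-Lipschitz gradient. Following Lasry & Lions (1986), set

$$W(x)=\max_{x'}\Big(G(x')-\frac\lambda2\|x'-x\|^2\Big).$$

The maximized function is $\lambda/2$-strongly concave, so its maximizer $x^*$ is unique and 2-Lipschitz in $x$. Thus $\nabla W(x)=\lambda(x^*-x)$ is $3\lambda$-Lipschitz. By optimality, $\nabla W(x)$ is a convex combination of the gradients of the pieces active at $x^*$.

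### A.2 Technical lemmas

**Lemma A.2 (size and locality).** *We have $\|\nabla W\|\le C\sqrt n$ and $W(0)-\inf W\le Cn$. The value $W(x)$ is determined by the list of rooms that $x$ touches.*

*Proof.* If $\nu$ is active, comparison with $\Phi_\infty$ gives

$$2\tau+P_\nu\le6+2s_++\|y\|\le C\big(n+\sqrt{P_\nu}\big).$$

So $P_\nu\le Cn$, which bounds $\nabla W$. We also have $W\ge G\ge-t_*-1$, and the point room at time 0 gives $W(0)\le C$.

Let $\nu$ have a parent $\mu$ of level $j$. Each facet of $\nu$ exceeds the corresponding facet of $\mu$ by at least $w_j$. For the three types of facets, this follows from

$$(1-\eta)(t_\nu-t_\mu)\ge w_j,\qquad R_\mu-R_\nu-2r_j\ge w_j,\qquad e_\mu-e_\nu\ge w_j .$$

Also $e_\mu-t_\mu\le2k_j$. Wherever $P_\mu>0$, we therefore have $\Phi_\nu-\Phi_\mu\ge w_j^2-4k_j-4>0$.

So wherever $\nu$ is active, $P_\mu=0$ and $G\le-s+4k_j+4$. This gives, with $C$ independent of $C_*$,

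$$P_{\nu'}\le Ck_j\quad\text{for every room $\nu'$ active at that point.} \tag{5}$$

If $\nu$ is active at $x^*$, then (5) gives $\|x^*-x\|\le C\sqrt{k_j}$, and $x$ touches $\nu$ for $C_*$ large. Removing the untouched rooms that have a parent thus keeps all pieces active at $x^*$. The optimality condition at $x^*$ still holds, so $W(x)$ is unchanged. ∎

**Lemma A.3 (critical points reveal the exit).** *If $\|\nabla W(s,y)\|\le c$, then $\|y-Z\|_\infty\le C\sqrt n$.*

*Proof.* Call a point *exceptional* if $s\ge t_*-4$ and a point room is active there. Since $P_\nu\le Cn$, such a point has $\|y-Z\|_\infty\le C\sqrt n$. It suffices to show that, at any other point, the convex hull of the active gradients is at distance at least a constant from 0. The lemma follows by applying this at $x^*$.

Let $\delta=y-Y(s)$. If $s<t_*-4$, the point room at time $s$ gives

$$G\le-s+2\|\delta\|^2. \tag{6}$$

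*Case 1: $s<t_*-4$ and $\|\delta\|\le1$.* Halls and $\Phi_\infty$ are at least $-s+3$, so only point rooms are active. By (6), they have $|\tau|\le3$, $P_\nu\le8$ and $t_\nu<t_*$. The point room at time $t$ has the form $-t+\Psi(s-t,y-Y(t))$ for a fixed $\Psi$. When it is active, its right derivative in $t$ is non-negative. Hence $\partial_s\Phi_\nu\le-1+C\eta\le-1/2$ for every active piece.

*Case 2: all other non-exceptional points.* Let $v=(1,\beta\operatorname{sign}\delta)$. We show that every active piece has derivative at least $1/2$ along $v$, for a bounded $\beta\ge1$.

- *A point room, or a hall with $\tau\le0$.* Here necessarily $s<t_*-4$ and $\|\delta\|>1$. Since $P_\nu\ge\tau^2$, (6) gives $|\tau|\le3\|\delta\|$ and $|\partial_s\Phi_\nu|\le C\|\delta\|$. The derivative $\partial_{y_i}\Phi_\nu$ is an odd function of $y_i-a_{\nu,i}$ with slopes in $[2,6]$, and $\|Y(s)-a_\nu\|_\infty\le\eta|\tau|$. So
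$$\sum_i\operatorname{sign}(\delta_i)\,\partial_{y_i}\Phi_\nu\ge(2-126\eta)\|\delta\|\ge\|\delta\|.$$
The derivative along $v$ is at least 1 whenever $\beta\ge\beta_0$, a constant independent of $\eta$.

- *A hall with $\tau>0$.* We have $\|Y(s)-a_\nu\|_\infty\le\min(\tau,R_\nu)$. The first bound follows from the speed of $Y$. For a hall of level $j<J$, (5) gives $s\le e_\nu+w_{j+1}$, and $2r_j+\eta(w_j+w_{j+1})\le4r_j$ gives the second bound. For the top hall it holds at all times. So any positive facet involving $y_i$ has coefficient $\operatorname{sign}\delta_i$ on $y_i$. All positive facets are then non-decreasing along $v$, and the derivative is at least 1.

- *The piece $\Phi_\infty$.* If $s\ge1$, take $\beta=\beta_0$, which gives a derivative of at least $1/\sqrt2-3\beta_0\eta\ge1/2$. If $s<1$, then $\delta=y$ and $\|y\|>1$. Take $\beta=3/\eta\ge\beta_0$, which gives at least $-1+3/\sqrt2>1$. ∎

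Consider the following game on a course of level $j$. At each turn, a player makes a guess in $\mathbb R^7$ and a query in $\mathbb R^8$. The player then learns which rooms of the course the query touches. A guess *wins* if it is within $4w_{j+1}$ of the exit in $\ell_\infty$. Let $T_0=1$ and $T_j=M_jT_{j-1}/4$.

**Lemma A.4 (the exit is hard to find).** *With probability at least $1/2$, none of the first $T_j$ guesses wins.*

*Proof.* We may fix the randomness of the player. For $j=0$, the first guess wins with probability at most $(4w_1/r_0)^7\le1/2$.

Let $j\ge1$, and call *move $i$* the move from $Z_i$ to $A_{i+1}$. For a query $(s,y)$, let $\theta\in[0,1]$ be the fraction of that move completed at time $s$. Touching a point room of this move whose parent has level $j$ implies

$$\|y-(1-\theta)Z_i-\theta A_{i+1}\|_\infty\le2w_j. \tag{7}$$

We run a modified game in $M_j$ phases. In phase $i$, answers include only the rooms up to the $i$-th sub-course and its hall. The phase ends after $T_{j-1}$ turns, or earlier at the first query satisfying (7) with $\theta<1/2$. The last answer of the phase also includes move $i$.

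*Length of the phases.* The history before phase $i$ depends only on $A_1,\dots,A_i$ and the earlier sub-courses. Condition on these and on $A_{i+1}$. A query satisfying (7) with $\theta<1/2$ yields the point $(y-\theta A_{i+1})/(1-\theta)$, which is a winning guess for the $i$-th sub-course. By induction, the phase lasts $T_{j-1}$ turns with conditional probability at least $1/2$.

The number of such phases dominates a binomial variable with parameters $(M_j,1/2)$. By Chebyshev's inequality, the modified game lasts at least $T_j$ turns with probability at least $1-4/M_j\ge3/4$.

*Agreement with the true game.* Consider the $T_{j-1}$ queries and guesses that would be made if phase $i$ never ended early. They are independent of $A_{i+1},\dots,A_{M_j+1}$ and of the later sub-courses before translation. Call one of these turns *bad* if its guess wins, or if its query touches a room omitted in phase $i$, except for move $i$ with $\theta<1/2$.

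The time $s$ is within $w_j$ of at most $C$ moves, pauses and sub-halls. A bad touch of one of them confines some $A_{i'}$ with $i'>i$, given all other variables, to a cube of half-width at most $5r_{j-1}$. For a move, use (7) and an endpoint whose coefficient is at least $1/2$. For a pause, a hall or a descendant of that hall, use the centre of the hall.

Since $M_jT_{j-1}\le k_j$, the probability of any bad turn is at most

$$Ck_j\Big[(r_{j-1}/r_j)^7+(w_{j+1}/r_j)^7\Big]\le Ck_j\big(k_j^{-28/25}+k_j^{-49/40}\big)\le\tfrac14 .$$

Without a bad turn, the modified game agrees with the true game and no guess wins. ∎

### A.3 Proof of Proposition A.1

Let $H(x)=W(\sqrt n\,x)/(Cn)$. By Lemma A.2, $H$ is admissible and 1-Lipschitz for $C$ large. Take $n=c/\varepsilon^2$ with $c$ small. By Lemma A.3, an $\varepsilon$-critical point of $H$ gives a winning guess at level $J$. By Lemma A.2, an increment query can be answered with two turns of the game.

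An algorithm with expected cost $q$, stopped after $8q$ queries, thus wins within $16q+1$ turns with probability at least $5/8$. Lemma A.4 gives

$$16q+1>T_J\ge(c_*/2)^J\,n/k_0\ge n/\ln^Cn. \qquad∎$$

## B Algorithms

### B.1 Proof of Theorem 3

We run the parallel trap of Hollender & Zampetakis (2023), with function values reconstructed from noisy gradients. Fix a small $\varepsilon$.

**Estimating values.** Consider a segment of length $\ell$, and query $M$ equally spaced points on it. The resulting Riemann sum estimates the increment of $F$ with bias at most $\ell^2/M$. By Hoeffding's inequality, its random error is at most $C\ell\sqrt{\ln(1/p)/M}$ with probability $1-p$. Accuracy $\delta'\le1$ thus costs $O(1+\ell^2\ln(1/p)/\delta'^2)$ queries.

Now take a box with longest side $r$, a point $x$ in it, and an axis-parallel cross-section $E$. We estimate $F-F(x)$ uniformly on $E$ to accuracy $\delta\le1$. Use dyadic grids on $E$ of depths $0,\dots,l_*$, where $2^{l_*}\le C(1+r/\sqrt\delta)$ is large enough that multilinear interpolation has error at most $\delta/2$.

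Join each vertex to a nearest vertex of the previous grid, and join depth 0 to $x$. Depth $l$ has at most $C2^{l(d-1)}$ edges, each of length at most $Cr2^{-l}$. Estimate each edge to accuracy $\delta/(2l_*+2)$ and sum along paths. Up to logarithms, the cost is

$$\sum_{l\le l_*}2^{l(d-1)}\big(1+4^{-l}r^2/\delta^2\big). \tag{8}$$

**Trapping.** We maintain a box $\mathcal B$, a point $x\in\mathcal B$ and a slope $\lambda$ such that

$$F(y)>F(x)-\lambda\|y-x\|\quad\text{for all }y\in\partial\mathcal B. \tag{9}$$

This holds initially for $\mathcal B=[-2/\varepsilon,2/\varepsilon]^d$, $x=0$ and $\lambda=\varepsilon$. Each step removes a third of the longest side, so the diameter is at most $\varepsilon$ after $T=O(\ln(1/\varepsilon))$ steps.

At a step with longest side $r$, set $\delta=\varepsilon r/(13T)$. Compute an estimate $\hat F$ of $F-F(x)$, to accuracy $\delta$, on the two cross-sections that divide this side into thirds. Let $u$ minimize $\hat F+\lambda\|\cdot-x\|$ over them. Set $x'=u$ if the minimum is at most $-\delta$, and $x'=x$ otherwise.

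In both cases $F(x')+\lambda\|x'-x\|\le F(x)$, so (9) holds with $x'$ in place of $x$. On the two cross-sections we also have

$$F(y)\ge F(x')-\lambda\|y-x'\|-2\delta .$$

Remove the outer third farther from $x'$. The new face is at distance at least $r/6$ from $x'$. Therefore (9) holds for the new box with slope $\lambda+13\delta/r=\lambda+\varepsilon/T$.

At the end, $\lambda\le2\varepsilon$. By (9), the function $F+\lambda\|\cdot-x\|$ attains its minimum over $\mathcal B$ in the interior, where $\|\nabla F\|\le\lambda$. Hence $\|\nabla F(x)\|\le3\varepsilon$, and we return $x$.

**Cost.** We have $r/\delta=\tilde O(1/\varepsilon)$, and $r\le4/\varepsilon$ gives $2^{l_*}=\tilde O(1/\varepsilon)$. So (8) is $\tilde O(\varepsilon^{-\max(2,d-1)})$. Take $p$ polynomially small in $\varepsilon$, so that all estimates hold with probability $1-\varepsilon^4$. On the initial box $\|\nabla F\|\le C/\varepsilon$, so $\mathbb E\|\nabla F(x)\|^2\le C\varepsilon^2$. Solving for $\varepsilon$ in terms of $N$ finishes the proof. ∎

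### B.2 Proof of Theorem 4

Let $\Lambda=6\ln N$, and call $F'(x)^2$ the *cost* of a query at $x$. The algorithm halts after $N$ queries, wherever it is.

For $w\in[0,1]$, the procedure $\mathrm{Test}(x,w)$ queries $x$ repeatedly and tracks the mean $\bar g_t$ of its first $t$ answers. It reports the sign of $\bar g_t$ as soon as $|\bar g_t|>\sqrt{\Lambda/t}$. Failing that, it gives up once $t>4\Lambda/w^2$. For $w=0$ it never gives up.

By Hoeffding's inequality, with probability at least $1-2/N$, every mean computed during the run is within $\sqrt{\Lambda/t}$ of the true derivative. The complementary event adds at most 2 to the expected cost. On the good event:

- all reported signs are correct;
- a test with $|F'(x)|\ge w$ does not give up;
- a test costs at most $5\Lambda\min(1,F'(x)^2/w^2)$, or $5\Lambda$ if $w=0$.

First run $\mathrm{Test}(0,0)$. If it ends, we may assume by symmetry that $F'(0)<0$. Then run $\mathrm{Test}(U,w)$ with fresh independent $U$ uniform on $[0,N]$ and $w$ uniform on $[0,1]$, until a positive sign is reported.

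Let $p=\mathbb E\,F'(U)_+$. Since $F(N)-F(0)\ge-1$, we have $\mathbb E|F'(U)|\le2p+1/N$. Integrating over $w$, the cost bound of one trial has mean at most

$$10\Lambda\,\mathbb E|F'(U)|\le10\Lambda(2p+1/N).$$

The search stops no later than trial $N$, or the first trial with $F'(U)\ge w$. The latter event has probability $p$ per trial, so this stopping time has mean at most $\min(N,1/p)$. By Wald's identity, the search costs at most $30\Lambda$ in expectation on the good event.

We now have an interval of length at most $N$ on which $F'$ changes sign. Bisect it with $\mathrm{Test}(\cdot,0)$ until its length is at most $1/N$, at a cost of $O(\Lambda\ln N)$. Spend the remaining queries in this last interval, where $|F'|\le1/N$. The total expected cost is $O(\ln^2N)$. ∎
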